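\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\dd{{\mathcal D}}
\def\uu{{\mathcal U}}
\def\eps{\varepsilon}
\def\ffi{\varphi}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{question}[lemma]{Question}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Rotational symmetry and phase retrieval\\ for Schr\"odinger equations in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for a smooth, non-negative, compactly supported potential on $\R^2$, every solution of the Schr\"odinger equation with Schwartz data is determined by its modulus, up to a global phase, if and only if the potential is not radial. The same criterion holds for real analytic potentials that are bounded below and smooth compactly supported data, with an arbitrarily short observation around the initial time. Among smooth obstacles with connected exterior, and for data in the domain of every power of the Dirichlet Laplacian, only discs produce ambiguities. For non-zero potentials and for obstacles, we describe all the ambiguous pairs in these classes.
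\end{abstract}

\section{Introduction}

In a phase retrieval problem only moduli are measured, and one hopes to recover a function up to a factor $c\in\T=\{z\in\C:|z|=1\}$. The first such problem in quantum mechanics is due to Pauli, who asked whether the distributions of position and momentum determine a state. They do not. Wright conjectured that one more measurement is enough, and this has recently been proved by Liehr, Omer, Pineau and Taylor \cite{LOPT}.

A natural way to obtain more measurements is to let the particle evolve and to record its position density. For a free particle on the line, all times are enough \cite{Ja1} while finitely many are not \cite{FH}. In \cite{Ja2}, Jaming asked what happens in the presence of a potential or of a boundary.

\begin{question}[Jaming \cite{Ja2}]\label{Q}
Let $H=-\Delta+W$ with $W\geq0$, and let $u(t)=e^{-itH}u_0$, $v(t)=e^{-itH}v_0$. If $|u(t,x)|=|v(t,x)|$ for all $t$ and $x$, is $v_0=cu_0$ for some $c\in\T$?
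\end{question}

He expected a positive answer for confining potentials. On finite connected graphs, Jaming and Mayeli \cite{JM} obtained one for almost every potential. In Euclidean space, the closest result to ours is the following.

\begin{theorem}[Pineau, Ramos, Taylor \cite{PRT}]
On $\R$, the answer is positive for every real $W\in L^2+L^\infty$ and all $L^2$ data, and any time interval suffices. On $\R^d$, $d\geq2$, it is negative for $W=0$, even for Schwartz data.
\end{theorem}

The proof on the line rests on the fact that the continuity equation determines the current. In the plane, it only determines the divergence of the current. This is enough when the wave has no zeros \cite{GRN}, but it misses the orientation of vortices. The resulting ambiguity has long been known in optics \cite{GSG}; see also \cite{JP} for the Helmholtz equation.

\begin{definition}
We call $(u_0,v_0)$ a {\em vortex pair} with centre $x_0\in\R^2$ if, in polar coordinates about $x_0$,
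$$
u_0=f(r)\Theta(\ffi),\qquad v_0=f(r)\overline{\Theta(\ffi)},\qquad \Theta(\ffi)=ae^{im\ffi}+be^{-im\ffi},
$$
where $f\neq0$ is complex valued, $m\geq1$ is an integer and $|a|\neq|b|$.
\end{definition}

If $W$ is radial about $x_0$, the modes $m$ and $-m$ obey the same radial equation. A vortex pair then gives two non-proportional solutions with the same modulus. The planar example of \cite{PRT} is of this type.

Our aim is to prove the converse. We know of no earlier characterization of the potentials that do phase retrieval in dimension two. By {\em radial} we always mean radial about some point.

\begin{theorem}\label{th:compact}
Let $W\in C_c^\infty(\R^2)$, $W\geq0$, $W\neq0$. Let $u_0\in\mathcal S(\R^2)$ and $v_0\in L^2(\R^2)$. Then $|u|=|v|$ on $\R\times\R^2$ if and only if

-- either $v_0=cu_0$ for some $c\in\T$,

-- or $W$ is radial about a point $x_0$ and $(u_0,v_0)$ is a vortex pair with centre $x_0$.
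\end{theorem}

Thus any such bump that is not radial, however small, restores uniqueness for all Schwartz data. There is no genericity assumption, and finite symmetry groups are harmless.

Our second result allows confining potentials and is local in space and time. Write $\dd=\bigcap_n\mathrm{Dom}(H^n)$. For a smooth potential, this space contains $C_c^\infty(\R^2)$.

\begin{theorem}\label{th:analytic}
Let $W$ be real analytic and bounded below on $\R^2$. Let $u_0,v_0\in\dd$, with $u_0$ vanishing on a non-empty open set. Assume that $|u|=|v|$ in a neighborhood in $\R\times\R^2$ of a point $(0,x_1)$ at which $u\neq0$, and that $v_0\notin\T u_0$. Then $W$ is radial. Moreover,

-- if $W$ is not of the form $a|x-x_*|^2+b$, then $(u_0,v_0)$ is a vortex pair about the centre of $W$;

-- otherwise it is a vortex pair multiplied by a plane wave $e^{i\xi\cdot x}$.
\end{theorem}

For analytic confining potentials and data in $C_c^\infty(\R^2)$, the expectation of \cite{Ja2} is therefore correct exactly when $W$ is not radial. Our last result concerns boundaries.

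\begin{theorem}\label{th:obstacle}
Let $K\subset\R^2$ be the closure of a non-empty bounded smooth open set, with $\Omega=\R^2\setminus K$ connected, and let $H$ be the Dirichlet Laplacian on $\Omega$. Let $u_0\in\dd$ and $v_0\in L^2(\Omega)$. Assume that $|u|=|v|$ at all times outside some fixed disc. Then either $v_0\in\T u_0$, or $K$ is a disc and $(u_0,v_0)$ is a vortex pair about its centre.
\end{theorem}

The proofs start from holomorphy in time, a tool in phase retrieval since Akutowicz \cite{Ak}, which we combine with the extension theorems of Hartogs and Levi. This makes the quotient $v/u$ meromorphic in space and time in the region where $W$ is analytic. For a compactly supported potential, we then continue the identity $|u|=|v|$ around the support, in the complex domain. The logarithm in the planar fundamental solution produces a second pair of solutions with the same quotient, and this forces a vortex outside the support. Finally, a Carleman estimate carries the symmetry inside.

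The paper is organised as follows. Section \ref{sec:quot} deals with the quotient of two solutions and Section \ref{sec:an} with analytic potentials. Section \ref{sec:ext} treats the exterior of a disc, and Section \ref{sec:comp} completes the proofs of Theorems \ref{th:compact} and \ref{th:obstacle}.

\section{The quotient of two solutions}\label{sec:quot}

We write $\C_-=\{\Im t<0\}$, $L_0=i\partial_t+\Delta$ and $L=L_0-W$. Gradients are taken in $x$. The potential is smooth and, as adding a constant does not change $|u|$, we may assume that $W\geq0$. Given $u$ and $v$, we set
$$
u=p+iq,\qquad v=p-iq,\qquad\mbox{so that}\qquad |u|^2-|v|^2=4\Im(p\bar q).
$$
We are thus looking for linearly independent solutions $p,q$ whose quotient $h=q/p$ is real. This property is preserved by real invertible linear changes of $(p,q)$. Vortex pairs are those for which such a change gives $p_0=f(r)\cos m\ffi$ and $q_0=f(r)\sin m\ffi$.

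If $u_0\in\dd$, then $u$ is smooth on $\overline{\C_-}\times\R^2$ and each $u(\cdot,x)$ is bounded and holomorphic in $\C_-$. For $t\in\C_-$, the function $\cosh(y\sqrt H)u(t)$ is annihilated by the elliptic operator $\partial_y^2+\Delta-W$. This standard device has two consequences.

\smallskip

(U) {\em If $u$ vanishes on a non-empty open subset of $\R\times\R^2$, then $u=0$.} Indeed $u$, and thus every $H^nu$, vanishes on some cylinder $\C_-\times\omega$, and elliptic unique continuation applies.

(A) {\em If $W$ is real analytic, then $W$ and $u$ are holomorphic on $\C_-\times\uu$, where $\uu$ is a connected neighborhood of $\R^2$ in $\C^2$ that is invariant under conjugation and depends only on $W$.} This follows from interior analytic estimates \cite{MN}. For $W=0$, we can take $\uu=\C^2$.

\begin{lemma}\label{lem:ext}
Let $\uu\subset\C^2$ be a domain, $t_0\in\R$ and $x_0\in\uu$.

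(i) If a meromorphic (resp. holomorphic) function on $\C_-\times\uu$ extends as such to a neighborhood of $(t_0,x_0)$, then it extends to a neighborhood of $I\times\uu$, for some open interval $I\ni t_0$.

(ii) Assume that $\uu$ is invariant under conjugation and that $x_0$ is real. Let $p,q\not\equiv0$ be holomorphic on $\C_-\times\uu$, with restrictions to real $x$ that extend continuously to $\overline{\C_-}\times(\uu\cap\R^2)$. Assume that they do not both vanish at $(t_0,x_0)$ and that $p\bar q$ is real at the nearby real points. Then $h=q/p$ extends as in (i), and $h(\bar t,\bar x)=\overline{h(t,x)}$. In particular, $p\bar q$ is real on $I\times(\uu\cap\R^2)$.
\end{lemma}

\begin{proof}
(i) Let $B\subset\uu$ be any ball centred at $x_0$, and let $D_j$ be the disc with centre $t_0-i\eps$ and radius $j\eps$. If $\eps$ and the concentric ball $B'\subset B$ are small, our function is defined on the Reinhardt domain $(D_1\times B)\cup(D_2\times B')$. The logarithmically convex hull of this domain contains $\overline{D_1}\times B\supset\{t_0\}\times B$. Holomorphic functions extend to this hull. So do meromorphic ones, since they extend to the envelope of holomorphy by Levi's theorem \cite{KS}. A chain of balls now reaches every point of $\uu$. The same argument applies to all times close to $t_0$.

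(ii) We may assume that $p(t_0,x_0)\neq0$. By Schwarz reflection, for real $x$ near $x_0$, the functions $h(\cdot,x)$ are holomorphic and uniformly bounded in a disc $|t-t_0|<3\eps$. Expand $h=\sum c_n(x)(t-t_0+i\eps)^n$. On a small bidisc centred at $x_0$, the $c_n$ are holomorphic and bounded by $C^{n+1}$. On its real points, they are bounded by $C(2\eps)^{-n}$. The two constants theorem, applied in each variable, gives $|c_n|\leq C'(3\eps/2)^{-n}$ on a smaller bidisc. Hence $h$ is holomorphic near $(t_0,x_0)$ and (i) applies. The symmetry follows from the identity theorem. Finally, by continuity, $q=hp$ at every real point where $h$ is holomorphic, and these points are dense.
\end{proof}

The argument in (ii) is the classical one for Bernstein's theorem on separate analyticity.

Next, we regard $h$ as given and consider the linear system
\begin{equation}\label{eq:sys}
Lf=L(hf)=0.
\end{equation}
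Its solutions satisfy $[L,h]f=0$, that is,
\begin{equation}\label{eq:first}
2\nabla h\cdot\nabla f+(\Delta h+ih_t)f=0.
\end{equation}
In particular $\nabla h\not\equiv0$, unless $h$ is constant or $f=0$. Set
$$
T=\nabla^\perp h\cdot\nabla,\qquad \kappa=\nabla^2h(\nabla^\perp h,\nabla^\perp h).
$$
Up to sign, $\kappa/|\nabla h|^3$ is the curvature of the level curves of $h(t,\cdot)$.

\begin{lemma}\label{lem:rank}
Assume that $h$ is real on real points and that $\kappa\not\equiv0$. If $f$ solves \eqref{eq:sys}, every first derivative in $(t,x)$ of $f$ and of $Tf$ is a linear combination of $f$ and $Tf$. The coefficients are polynomials in $1/\kappa$, $1/(\nabla h\cdot\nabla h)$ and the derivatives of $h$ and $W$.
\end{lemma}

\begin{proof}
Let $N=\nabla h\cdot\nabla$. By \eqref{eq:first}, $Nf$ is a multiple of $f$. Hence $\nabla f$, $N^2f$, $TNf$ and $NTf$ are combinations of $f$ and $Tf$. Further, $[L,[L,h]]f=0$. This operator contains no time derivative and its principal part is $4\sum h_{jk}\partial_j\partial_k$, so $\kappa T^2f$ is such a combination too. The time derivatives are given by $f_t=i(\Delta-W)f$.
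\end{proof}

To treat the case $\kappa\equiv0$, we use the usual moving frames. Given $\ell(t)>0$ and $c(t)\in\R^2$, put $x=\ell y+c$ and take $\int\ell^{-2}\,dt$ as new time. Write $f=\ell^{-1}e^{iS}\tilde f$, where $S$ is real and $2\nabla_xS=\dot\ell y+\dot c$. For a suitable choice of the additive function of $t$ in $S$, the equation $Lf=0$ becomes the Schr\"odinger equation for $\tilde f$ with potential
\begin{equation}\label{eq:frame}
V=\ell^2W(\ell y+c)+\tfrac14\ell^3\ddot\ell\,|y|^2+\tfrac12\ell^3\,\ddot c\cdot y.
\end{equation}
Quotients and $L^2$ norms are unchanged.

\begin{lemma}\label{lem:straight}
Let $W$ be real analytic and let $p,q$ be linearly independent solutions with data in $\dd$. Assume that $h=q/p$ is meromorphic near $I\times\R^2$ and real on real points, and that $\kappa\equiv0$. Then there are an analytic curve $c:I\to\R^2$ and an integer $m\geq1$ such that, in the frame given by $c$ and $\ell=1$, the potential $V$ is radial about $y=0$ and, after a real linear change of $(p,q)$,
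$$
\tilde p=f(t,r)\cos m\ffi,\qquad \tilde q=f(t,r)\sin m\ffi.
$$
If $W=0$, then $c$ is affine.
\end{lemma}

\begin{proof}
Fix $t\in I$. As $p(t)$ and $q(t)$ are independent, $h(t,\cdot)$ is a non-constant meromorphic function. Near a regular point, its level curves form a continuous family of segments, and $h(t,\cdot)$ is constant on the whole line carrying each of them. Two of these lines can only meet at a point of indeterminacy, and such points are isolated. By analyticity, either $e\cdot\nabla h\equiv0$ for some $e\neq0$, or $(x-c(t))\cdot\nabla h\equiv0$ for some point $c(t)$.

The field $\Re(\bar p\nabla q-\bar q\nabla p)=|p|^2\nabla h$ is smooth, integrable and non-zero. It is divergence free by \eqref{eq:first}. Such a field cannot have a constant direction, so we are in the second case. Evaluating $c\cdot\nabla h=x\cdot\nabla h$ at two points shows that $c$ is analytic.

In the moving frame, $h=h(t,\ffi)$. Consider a rectangle in $(t,\ffi)$ on which $h$ is analytic and $h_\ffi\neq0$. The union of these rectangles is dense. For all $r>0$, \eqref{eq:first} gives
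$$
\tilde p=f(t,r)\,Ye^{ir^2\chi},\qquad Y=|h_\ffi|^{-1/2},\qquad \chi_\ffi=-h_t/(2h_\ffi),
$$
with $\chi=\chi(t,\ffi)$ real. The Schr\"odinger equation becomes
$$
if_t+f_{rr}+(r^{-1}+4ir\chi)f_r+c_0f=0,
$$
where $\Im c_0=(Y_t+2\chi_\ffi Y_\ffi)/Y+4\chi+\chi_{\ffi\ffi}$ does not depend on $r$. Differentiating in $\ffi$, we get
\begin{equation}\label{eq:dphi}
4ir\chi_\ffi f_r+(\partial_\ffi c_0)f=0.
\end{equation}
Suppose that $\chi_\ffi\neq0$ somewhere. Multiplying by $\bar f$ and taking imaginary parts, we find $|f|^2=C(t)r^{\lambda(t)}$ for $t$ in an interval. No power of $r$ is integrable on $(0,\infty)$, so $C=0$, which contradicts (U).

Hence $h_t=0$ and we may take $\chi=0$. Then $c_0=r^{-2}Y''/Y-V$, and \eqref{eq:dphi} gives $(Y''/Y)'=r^2V_\ffi$. Letting $r\to0$, we see that both sides vanish. Thus $V$ is radial, which for $W=0$ means that $\ddot c=0$. Also $Y''=-m^2Y$ for some $m^2\in\R$, and $hY$ solves the same equation.

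By analytic continuation, $h=Y_2/Y_1$ everywhere, for two independent real solutions of $Y''=-m^2Y$. On each rectangle, $Y$ is then a multiple of $Y_1$. It follows that $\partial_\ffi^2+m^2$ annihilates $\tilde p$ and $\tilde q$ everywhere, and that $(\tilde p,\tilde q)=f\cdot(Y_1,Y_2)$. As $Y_1$ and $Y_2$ must both be $2\pi$-periodic, $m$ is a non-zero integer.
\end{proof}

\section{The Schr\"odinger equation with an analytic potential}\label{sec:an}

When the level curves of $h$ are not straight, Lemma \ref{lem:rank} gives a second order differential equation in time. We now show that this is incompatible with data that vanish on an open set.

\begin{proposition}\label{prop:flat}
Let $W$ be real analytic and let $p,q$ be linearly independent solutions with data in $\dd$. Assume that $h=q/p$ is meromorphic near $\{0\}\times\uu$ and real on real points, and that $p_0$ vanishes on a non-empty open set $\omega$. Then $\kappa\equiv0$.
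\end{proposition}

\begin{proof}
Otherwise, by Lemma \ref{lem:rank}, the functions $p,p_t,p_{tt}$ are linearly dependent over the field of functions meromorphic near $\{0\}\times\uu$. Differentiating the relation if it has order one, we get
\begin{equation}\label{eq:ode}
p_{tt}=Ap_t+Bp
\end{equation}
with $A,B$ in this field. Let $\mathcal I=B+A^2/4-A_t/2$, so that $p=e^{\frac12\int A}y$ turns \eqref{eq:ode} into $y''=\mathcal Iy$. As $\uu$ is connected, for $x$ outside a proper analytic subset, $A(\cdot,x)$ and $B(\cdot,x)$ are meromorphic at $0$ and the order $n\geq0$ of the pole of $\mathcal I(\cdot,x)$ does not depend on $x$. Real points of this kind are dense in $\R^2$, and we only use such points.

First take $x$ with $p_0(x)\neq0$. The Taylor series $P$ of $p(\cdot,x)$ at $0$ is a formal solution of \eqref{eq:ode}. The formal Laurent series $g=P'/P-A/2$ then satisfies $g'+g^2=\mathcal I$. Therefore $n\leq2$ or $n$ is even.

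Now take $x\in\omega$ with $p(\cdot,x)\not\equiv0$, which is possible by (U). If $n\leq2$, the equation for $y$ has at most a regular singularity. If $n\geq4$ is even, it has an unramified irregular singularity with distinct leading exponents. In both cases, the classical theory \cite[Chapters II and IV]{Wa} gives, on some interval $(0,\eps)$,
$$
\begin{pmatrix}p\\ p_t\end{pmatrix}=\Phi(t)\begin{pmatrix}c_1e^{Q_1(1/t)}\\ c_2e^{Q_2(1/t)}\end{pmatrix},
$$
where $Q_1,Q_2$ are polynomials and $\Phi^{\pm1}=O(t^{-M})$ for some $M$.

All the derivatives $\partial_t^kp(0,x)=(-iH)^kp_0(x)$ vanish. Thus each $c_je^{Q_j(1/t)}$ is $O(t^k)$ for every $k$. As $\Re Q_j$ is a polynomial, it is even $O(e^{-\delta/t})$ for some $\delta>0$. Then $\int_0^\eps\log|p(t,x)|\,dt=-\infty$, which is impossible for a non-zero bounded holomorphic function on $\C_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:analytic}]
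The solutions $p,q$ are independent. By (A) and Lemma \ref{lem:ext}, $h$ is meromorphic near $I\times\uu$ and $|u|=|v|$ on $I\times\R^2$, for an interval $I\ni0$. In particular, $p_0$ vanishes wherever $u_0$ does. By Proposition \ref{prop:flat} and Lemma \ref{lem:straight}, $(u_0,v_0)$ is a vortex pair with centre $c(0)$ multiplied by $e^{i\dot c(0)\cdot x/2}$, and $W(y+c(t))+\frac12\ddot c(t)\cdot y$ is radial in $y$.

If $c$ is constant, we are done. Otherwise $\Delta W$ is radial about two distinct points, hence constant. A smooth radial function with constant Laplacian has the form $a|y|^2+b$. So $W-a|x|^2$ is affine and, $W$ being bounded below, $W=a|x-x_*|^2+b$.
\end{proof}

\section{The Schr\"odinger equation outside a disc}\label{sec:ext}

In this section, the nature of the perturbation plays no role. We fix $R>0$ and write $\Omega_R=\{|x|>R\}$. A {\em free wave} is a solution $e^{it\Delta}f$ with $f$ in every Sobolev space.

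\begin{definition}
A {\em scattering wave} is a smooth function $u$ on $\overline{\C_-}\times\R^2$, holomorphic in $t$ and of class $C^1(\R;H^2(\R^2))$, such that

-- $F=L_0u$ is supported in $\{|x|\leq R\}$, and $\|F(t)\|_{L^1}\to0$ as $|t|\to\infty$ in $\overline{\C_-}$;

-- there are free waves $u_\pm$ with $\|u(t)-u_\pm(t)\|_{L^2}\to0$ as $t\to\pm\infty$.

\noindent We then set $u^\sharp=\dfrac i\pi(u_+-u_-)$.
\end{definition}

Following Vekua \cite{Ve}, we treat $z=x_1+ix_2$ and $w=x_1-ix_2$ as independent complex variables. We put $z=e^{\varrho+i\ffi}$ and $w=e^{\varrho-i\ffi}$, so that the convex domain
$$
\uu_R=\{(\varrho,\ffi)\in\C^2:\ \Re\varrho-|\Im\ffi|>\log R\}
$$
covers $\{|z|>R,\ |w|>R\}$. Its real points cover $\Omega_R$.

\begin{lemma}\label{lem:log}
A scattering wave extends holomorphically to $\C_-\times\uu_R$, and
$$
u(t,\varrho+2\pi i,\ffi)=u(t,\varrho,\ffi)+2\pi i\,u^\sharp(t,x).
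$$
\end{lemma}

\begin{proof}
Let
$$
E_n(x)=\frac{1}{4\pi}\frac{(zw/4)^n}{n!^2}\Bigl(\log zw-2\sum_{j=1}^n\frac1j\Bigr),
$$
so that $\Delta E_0=\delta_0$ and $\Delta E_n=E_{n-1}$. If $g$ is smooth, holomorphic in $t\in\C_-$ and supported in a fixed compact set in $x$, the series $\mathcal Gg=\sum_{n\geq0}E_n*(-i\partial_t)^ng$ converges by Cauchy's inequalities. Telescoping gives $L_0\mathcal Gg=\mathcal GL_0g=g$.

The function $f=u-\mathcal GF$ satisfies $L_0f=0$. If $\chi$ is a cut-off equal to $1$ for $|x|\leq R'$, the formula $\chi f=\mathcal G([\Delta,\chi]f)$ extends $f$ holomorphically to $|z|,|w|<R'$. Hence $f$ is entire in $x$.

For $|y|\leq R$, put $\zeta=(z-z_y)(w-\bar z_y)$, where $z_y=y_1+iy_2$. On $\uu_R$,
$$
\log\zeta=2\varrho+\log(1-z_y/z)+\log(1-\bar z_y/w).
$$
Thus $u=u_1+\varrho\,u_2$, where $u_1$ is a holomorphic function of $(t,z,w)$ and
$$
u_2(t,x)=\frac1{2\pi}\sum_{n\geq0}\int\frac{(-i\zeta/4)^n}{n!^2}\,\partial_t^nF(t,y)\,dy.
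$$
It remains to see that $u_2=u^\sharp$. For $t\in\C_-$, Duhamel's formula gives
$$
(u_+-u_-)(t,x)=-i\lim_{M\to\infty}\int_{-M}^M\int\frac{e^{i\zeta/(4(t-s))}}{4\pi i(t-s)}F(s,y)\,dy\,ds.
$$
We close the contour with the lower half circle, whose contribution tends to $0$ since $\|F(s)\|_{L^1}\to0$. The residue at $s=t$ gives $u_+-u_-=-i\pi u_2$.
\end{proof}

The next lemma is the key observation: the free waves $p^\sharp,q^\sharp$ inherit the quotient of $p$ and $q$.

\begin{lemma}\label{lem:same}
Let $p,q$ be scattering waves, neither of them identically zero on $\R\times\Omega_R$. If $p\bar q$ is real on this set, then so is $p^\sharp\overline{q^\sharp}$, and $qp^\sharp=pq^\sharp$ there.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:log}, $p$ cannot vanish on an open subset of $\R\times\Omega_R$. So Lemma \ref{lem:ext}(ii) applies in $\uu_R$ for a dense open set of times. At a dense set of real points, the numbers $h_n=h(t,\varrho+2\pi in,\ffi)$, $n=0,\pm1$, are finite and satisfy $h_n=\overline{h_{-n}}$. With $s=2\pi in$, Lemma \ref{lem:log} gives
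$$
q+sq^\sharp=h_n(p+sp^\sharp),\qquad \bar q+s\overline{q^\sharp}=h_n(\bar p+s\overline{p^\sharp}).
$$
The polynomial $(q+sq^\sharp)(\bar p+s\overline{p^\sharp})-(p+sp^\sharp)(\bar q+s\overline{q^\sharp})$ has degree at most two in $s$ and three roots, so it is zero. The coefficient of $s^2$ shows that $p^\sharp\overline{q^\sharp}$ is real. The coefficient of $s$ then gives
$$
(qp^\sharp-pq^\sharp)\,\Im(p\overline{p^\sharp})=(qp^\sharp-pq^\sharp)\,\Im(q\overline{q^\sharp})=0.
$$

Suppose that $qp^\sharp-pq^\sharp\not\equiv0$. Being holomorphic on $\C_-\times\uu_R$, this function is non-zero on a dense subset of $\R\times\Omega_R$. Hence $\Re\bigl(p\,\overline{(p_+-p_-)}\bigr)=0$ on $\R\times\Omega_R$. We integrate over $\Omega_R$ and let $t\to\pm\infty$. As free waves leave every disc, we obtain $\Re\langle p_\pm,p_+-p_-\rangle=0$ for both signs. Subtracting gives $p^\sharp=0$. In the same way $q^\sharp=0$, a contradiction.
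\end{proof}

We thus have two solutions, $p$ and $p^\sharp$, of the same system \eqref{eq:sys}. To use this, we put the system in a normal form, allowing a real potential $V(t,x)$.

We work near a real point where $h$ is real analytic and $\nabla h\neq0$. Choose real analytic functions $\sigma$ and $S$ such that
$$
\nabla\sigma\neq0,\qquad\nabla\sigma\cdot\nabla h=0,\qquad Dh=0,\qquad\mbox{where }D=\partial_t+2\nabla S\cdot\nabla.
$$
At each time, the Euclidean metric reads $E^2dh^2+G^2d\sigma^2$. The condition $\kappa\neq0$ means that $G_h\neq0$. With $\mu=(E/G)^{1/2}$, the solutions of \eqref{eq:first} are $f=\mu e^{iS}\phi(t,\sigma)$, and the Schr\"odinger equation becomes
\begin{equation}\label{eq:normal}
i\phi_t+G^{-2}\phi_{\sigma\sigma}+c_1\phi_\sigma+c_0\phi=0,
\end{equation}
where
\begin{align*}
c_1&=2G^{-2}\partial_\sigma\log(E/G)+iD\sigma,\\
c_0&=\Delta\mu/\mu-S_t-|\nabla S|^2-V+i(D\log\mu+\Delta S).
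\end{align*}
If \eqref{eq:sys} has two solutions with $f_1\neq0$ and $\nabla(f_2/f_1)\neq0$, then $\phi_1,\phi_2$ have a non-zero Wronskian in $\sigma$. Cramer's rule in \eqref{eq:normal} gives, for every choice of $\sigma$ and $S$,
\begin{equation}\label{eq:cramer}
c_j=a_j(t,\sigma)G^{-2}+b_j(t,\sigma),\qquad j=0,1.
\end{equation}

\begin{lemma}\label{lem:similar}
Let $V=0$ and $\kappa\neq0$. Assume that \eqref{eq:sys} has two analytic solutions as above, and that $f_1$ and $hf_1$ extend to entire functions of $x$ for each $t$. Then $h$ is locally independent of time in a suitable frame $x=\ell(t)y+c(t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cramer}, $D\sigma=aG^{-2}+b$, where $a,b$ are real functions of $(t,\sigma)$. Adding a function of $(t,\sigma)$ to $S$, we make $a=0$. Replacing $\sigma$ by a function of $(t,\sigma)$, we then make $b=0$. From now on we use the coordinates $(t,h,\sigma)$, in which $D=\partial_t$.

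The position $X(t,h,\sigma)$ satisfies
$$
X_t=2\nabla S,\qquad X_h=En,\qquad X_\sigma=Gn^\perp,\qquad n=(\cos\omega,\sin\omega),
$$
after changing the sign of $\sigma$ if needed. Equality of the mixed derivatives gives $\omega_\sigma=G_h/E$ and $\omega_h=-E_\sigma/G$. It also shows that, in the basis $(n,n^\perp)$, the matrix $2\nabla^2S$ has diagonal entries $E_t/E$, $G_t/G$ and off-diagonal entries $\omega_t$, $-\omega_t$. This matrix is symmetric, so $\omega_t=0$. In classical terms, the orthogonal net moves by Combescure transformations.

We now have $\Im c_0=E_t/E$, so \eqref{eq:cramer} yields
\begin{equation}\label{eq:12}
\partial_\sigma\log(E/G)=\alpha+\beta G^2,\qquad E_t/E=\gamma+\delta G^{-2}.
\end{equation}
Here and below, the coefficients are real functions of $(t,\sigma)$. Since $G_h\neq0$, we may identify the coefficients of equal Laurent polynomials in $G$. Integrating $\partial_t(G_h/E)=0$ in $h$ gives
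\begin{equation}\label{eq:Gt}
G_t=\gamma G-\delta G^{-1}+\eta.
\end{equation}
If $\delta=\eta=0$, then $2\nabla^2S=\gamma\,\mathrm{Id}$. This forces $\gamma$ to depend on $t$ only, so the flow of $2\nabla S$ consists of dilations and translations. As $Dh=0$, the lemma follows. We therefore assume that $(\delta,\eta)\not\equiv0$ and look for a contradiction.

The relation $\partial_t(E_\sigma/G)=0$ reads
\begin{equation}\label{eq:A}
\eta G_\sigma=(2\alpha\delta+\delta_\sigma)-\alpha\eta G+(2\beta\delta+\gamma_\sigma)G^2-\beta\eta G^3.
\end{equation}
Computing $\partial_t\partial_\sigma\log(E/G)$ in two ways, we also get
\begin{equation}\label{eq:B}
(\eta G^{-2}-4\delta G^{-3})G_\sigma+2\delta_\sigma G^{-2}-\eta_\sigma G^{-1}=\alpha_t+\beta_tG^2+2\beta(\gamma G^2+\eta G-\delta).
\end{equation}
We claim that, on a smaller open set, $G_\sigma$ and
$$
k=\frac{E_\sigma}{EG}=\frac{G_\sigma}{G^2}+\frac\alpha G+\beta G
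$$
are polynomials in $G$. There are two cases.

-- If $\eta\neq0$, \eqref{eq:A} gives $G_\sigma=g_0-\alpha G+g_2G^2-\beta G^3$, with $\eta g_0=2\alpha\delta+\delta_\sigma$. The coefficient of $G^{-3}$ in \eqref{eq:B} gives $\delta g_0=0$. These two relations force $g_0=0$, and then $k=g_2$.

-- If $\eta\equiv0$ and $\delta\neq0$, \eqref{eq:A} gives $\delta_\sigma=-2\alpha\delta$. Then \eqref{eq:B} gives $G_\sigma=-\alpha G+g_3G^3+g_5G^5$, and $k=(g_3+\beta)G+g_5G^3$.

Let $\partial_s=E^{-1}\partial_h$ be the arc length derivative along the gradient lines of $h$. From $\omega_{\sigma h}=\omega_{h\sigma}$ we get $G_{ss}=-Gk^2-\partial_\sigma k$, which is a polynomial in $G$ by the claim. Therefore $G_s^2=\Pi(G)$, for a non-zero polynomial $\Pi$ with coefficients depending on $(t,\sigma)$. As $G_s=\omega_\sigma$ does not depend on $t$, \eqref{eq:Gt} gives
$$
\Pi_t+(\gamma G-\delta G^{-1}+\eta)\Pi'=0.
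$$
If the lowest term of $\Pi$ had degree $j\geq1$, the coefficients of $G^{j-2}$ and $G^{j-1}$ would give $\delta\equiv0$ and then $\eta\equiv0$. So we can fix $(t,\sigma)$ such that $\Pi(0)\neq0$.

The corresponding gradient line can be parametrized by $G$, and
$$
ds=\frac{dG}{\sqrt{\Pi(G)}},\qquad d\omega=-k(G)\,ds,\qquad dX=(\cos\omega,\sin\omega)\,ds.
$$
Hence $\omega$ and $X$ continue holomorphically to $G=0$, along any complex path that avoids the zeros of $\Pi$. On the other hand, the field $J=\bar f_1\nabla(hf_1)-\overline{hf_1}\,\nabla f_1=|f_1|^2\nabla h$ has an entire extension, and on our line
$$
G\,J(X)\cdot n=\frac GE|f_1|^2=|\phi_1(t,\sigma)|^2.
$$
The right hand side is a non-zero constant, while the continuation of the left hand side vanishes at $G=0$. This is the desired contradiction.
\end{proof}

We are now in a position to describe the ambiguities outside the disc.

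\begin{proposition}\label{prop:ext}
Let $p,q$ be scattering waves that are linearly independent on $\R\times\Omega_R$, with $p\bar q$ real on this set and $(p^\sharp,q^\sharp)\neq(0,0)$. Then there are an integer $m\geq1$ and an affine map $c:\R\to\R^2$ such that, after a real linear change of $(p,q)$,
\begin{equation}\label{eq:V}
q\cos m\ffi=p\sin m\ffi,\qquad\ffi=\arg\bigl(x-c(t)\bigr),
\end{equation}
on $\R\times\Omega_R$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:same}, both $p^\sharp$ and $q^\sharp$ are non-zero, and $h=q/p=q^\sharp/p^\sharp$ is real and non-constant. By Lemma \ref{lem:ext}, $h$ is meromorphic near $I\times\C^2$ for some interval $I$. If $\kappa\equiv0$, Lemma \ref{lem:straight} applied to $p^\sharp,q^\sharp$ gives \eqref{eq:V} for $t\in I$. Once multiplied by $|x-c(t)|^m$, this relation has polynomial coefficients, so it extends to all times by holomorphy. It remains to exclude $\kappa\not\equiv0$.

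\smallskip

{\em Step 1: $h$ is static in a moving frame.} Take a point of $I\times\Omega_R$ where $h$ is holomorphic, $\kappa\neq0$ and $p^\sharp\neq0$. By Lemma \ref{lem:rank}, for $f=p$ or $p^\sharp$, the vector $(f,Tf)$ solves a linear differential system in $t$ whose coefficients are holomorphic near this point. So $p$, $p^\sharp$ and $q^\sharp=hp^\sharp$ extend holomorphically there. By Lemma \ref{lem:ext}(i), after shrinking $I$, the functions $p^\sharp,q^\sharp$ are holomorphic near $I\times\C^2$ and $p$ is holomorphic near $I\times\uu_R$. The quotient $s=p/p^\sharp$ satisfies
\begin{equation}\label{eq:mono}
s(t,\varrho+2\pi i,\ffi)=s(t,\varrho,\ffi)+2\pi i.
\end{equation}
In particular $\nabla s\not\equiv0$, and Lemma \ref{lem:similar} applies at a nearby point. We pass to the frame that it provides, still calling the time $t$. There $h=h(y)$ and, by \eqref{eq:frame}, $V=A(t)|y|^2+B(t)\cdot y$.

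\smallskip

{\em Step 2: $V$ is static as well.} In this frame, we can take $S=0$ and $\sigma=\sigma(y)$. Then $G$ and $c_1$ are independent of $t$, and $c_1$ and $c_0=\Delta\mu/\mu-V$ are real. So all the coefficients in \eqref{eq:cramer} are real, and $a_1,b_1$ do not depend on $t$. As $G_h\neq0$, the operators
$$
\mathcal O=\partial_\sigma^2+a_1\partial_\sigma+a_0,\qquad\mathcal T=i\partial_t+b_1\partial_\sigma+b_0
$$
both annihilate $\phi_1$ and $\phi_2$. So does $[\mathcal T,\mathcal O]+2b_1'\mathcal O$. This is a first order operator in $\sigma$ alone, hence it is zero. Its imaginary part is $\partial_ta_0$. Therefore $V_t=-\partial_tb_0$ depends on $(t,\sigma)$ only, and $\nabla V_t=2\dot Ay+\dot B$ is tangent to the level curves of $h$. These are not straight, so $\dot A=\dot B=0$.

\smallskip

{\em Step 3: the free waves are Gaussian.} By Lemma \ref{lem:rank}, the local solutions of \eqref{eq:sys} form a space of dimension two. This space is now invariant under $\partial_t$. Thus $\tilde p^\sharp$ and $\tilde q^\sharp$ satisfy a linear differential equation in $t$ with constant coefficients, for all $y$ by analyticity. Their time slices span a non-zero finite dimensional subspace of $L^2$ that is invariant under $-\Delta+A|y|^2+B\cdot y$. This operator is essentially self-adjoint on $C_c^\infty$, and it has eigenfunctions only if $A>0$. After a translation and a dilation, $\tilde p^\sharp(t)$ and $\tilde q^\sharp(t)$ are thus polynomials multiplied by $e^{-|y|^2/2}$.

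\smallskip

{\em Step 4: the contradiction.} Fix a time $t_0$. The real divergence free field $|\tilde p^\sharp|^2\nabla h$ is a polynomial field multiplied by $e^{-|y|^2}$. Taking Fourier transforms, we see that it equals $\nabla^\perp\psi$, where $\psi=P(y)e^{-|y|^2}$ and $P$ is a real polynomial. On a smaller open set we can choose $\sigma=\log|\psi|$. Then $s=s(t,\sigma)$, and the Schr\"odinger equations for $\tilde p^\sharp$ and $s\tilde p^\sharp$ give, at time $t_0$,
\begin{equation}\label{eq:s}
is_t+|\nabla\sigma|^2s_{\sigma\sigma}+\bigl(\Delta\sigma+2\nabla\log\tilde p^\sharp\cdot\nabla\sigma\bigr)s_\sigma=0.
\end{equation}
The coefficients of $s_{\sigma\sigma}$ and $s_\sigma$ are rational functions of $y$. Both are equivalent to $4|y|^2$ at infinity along generic rays.

If a level arc of $\sigma$ lies on an irreducible algebraic curve, then $e^{y_1^2+y_2^2}$ is rational on that curve. So $y_1^2+y_2^2$ has no pole on its compactification and is constant. Since the level curves of $h$ are not straight, this cannot happen for an interval of levels. For each of the other levels, we freeze $s_t,s_\sigma,s_{\sigma\sigma}$ in \eqref{eq:s}. We obtain a rational function that vanishes on a non-algebraic arc, hence everywhere. Letting $y\to\infty$ gives $s_{\sigma\sigma}+s_\sigma=0$ on a dense set of levels. Therefore $s(t_0,\cdot)=C_1+C_2/\psi$ is meromorphic on $\C^2$, which contradicts \eqref{eq:mono}.
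\end{proof}

\section{Schr\"odinger equations with a compactly supported perturbation}\label{sec:comp}

Let $W\geq0$, $W\neq0$, be smooth and supported in $\{|x|<R\}$. We use the following facts from scattering theory \cite{Ag}.

The spectrum of $H$ is purely absolutely continuous and the wave operators are complete. Thus, for every $u_0\in L^2$, there are solutions $u_\pm$ of the free equation with $\|u(t)-u_\pm(t)\|_{L^2}\to0$ as $t\to\pm\infty$, and the unitary maps $u_0\mapsto u_\pm(0)$ intertwine $H$ and $-\Delta$. Further, $u(t)=\int_0^\infty e^{-itk^2}U_k\,dk$, where $HU_k=k^2U_k$. If
$$
U_k^\pm(x)=\frac1{2\pi}\int_{|\xi|=k}e^{ix\cdot\xi}\,\widehat{u_\pm}(0,\xi)\,ds(\xi),
$$
then $U_k-U_k^-$ is outgoing and $U_k-U_k^+$ is incoming, for almost every $k$.

If $u_0\in\dd$, then $u$ is a scattering wave. Indeed, $u(t)$ is bounded in $H^2$ and tends weakly to $0$ as $|t|\to\infty$ in $\overline{\C_-}$, by the Riemann--Lebesgue lemma. We will also use the pseudo-conformal identity
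\begin{equation}\label{eq:pc}
(e^{it\Delta}f)(x)=\frac{e^{i|x|^2/(4t)}}{2it}\bigl(e^{-i\Delta/(4t)}\widehat f\,\bigr)\Bigl(\frac x{2t}\Bigr).
\end{equation}

We first treat the waves that are not scattered, which Proposition \ref{prop:ext} leaves out. The energy argument below is of the kind used to bound transmission eigenvalues from below \cite{CPS}.

\begin{lemma}\label{lem:nonscat}
Let $u_0\in\mathcal S(\R^2)$ and $v_0\in\dd$ be linearly independent, with $|u|=|v|$ and $u^\sharp=v^\sharp=0$. Then the conclusion of Proposition \ref{prop:ext} still holds.
\end{lemma}

\begin{proof}
For almost every $k$, the function $g=U_k-U_k^-$ is both incoming and outgoing. By Rellich's theorem, it vanishes on $\Omega_R$. Hence $u=u_-$ on $\R\times\Omega_R$, and likewise $v=v_-$.

As $(\Delta+k^2)g=WU_k$, integration by parts gives $\int WU_k\overline{U_k^-}=0$, and then
$$
\int W|U_k|^2=\int WU_k\bar g=\int k^2|g|^2-|\nabla g|^2.
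$$
If $k^2$ is below the first Dirichlet eigenvalue of the disc of radius $R$, this forces $g=0$ and $WU_k^-=0$, so $U_k^-=0$. Thus $\widehat{u_-}(0,\cdot)$ vanishes near the origin, and so does $\widehat{v_-}(0,\cdot)$.

The functions $u_-(0)$ and $v_-(0)$ lie in every Sobolev space and have modulus $|u_0|$ on $\Omega_R$. They are therefore Schwartz functions. By Lemma \ref{lem:ext}(ii), $|u_-|=|v_-|$ on all of $\R^2$ for a dense set of times, hence for all times. By \eqref{eq:pc}, the free waves with data $\widehat{u_-}(0,\cdot)$ and $\widehat{v_-}(0,\cdot)$ also have the same modulus. Lemma \ref{lem:ext} and Proposition \ref{prop:flat} show that their quotient has straight level curves. By \eqref{eq:pc} again, so does $q_-/p_-$. We conclude with Lemma \ref{lem:straight}.
\end{proof}

Next we enter the support of $W$, where analyticity in $x$ is lost. The point is that the deviation of the phase from that of a vortex obeys a linear equation in which the potential does not appear.

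\begin{lemma}\label{lem:inside}
Let $u_0,v_0\in\dd$ with $|u|=|v|$ on $\R\times\R^2$. If \eqref{eq:V} holds on $\R\times\Omega_R$, then it holds everywhere.
\end{lemma}

\begin{proof}
Relation \eqref{eq:V} says that the smooth function $|x-c(t)|^m(e^{im\ffi}v-e^{-im\ffi}u)$ vanishes. This function is holomorphic in $t\in\C_-$, so its support is $\R\times\mathcal K$ for a compact set $\mathcal K$. Let $J=\Im(\bar u\nabla u+\bar v\nabla v)$. We claim that, if an open disc $B$ disjoint from $\mathcal K$ touches $\mathcal K$ at $x_1$, with normal $\nu$, then
\begin{equation}\label{eq:tangent}
J(t,x_1)\cdot\nu=0\qquad\mbox{for all }t.
\end{equation}

Granting this, the smooth field $(|u|^2,J)$ on $\R\times\R^2$ is orthogonal to all exterior normals of $\R\times\mathcal K$. By Bony's theorem \cite{Bo}, its flow preserves this set. As the field is divergence free, $\int_{\mathcal K}|u(t)|^2$ is constant. This integral tends to $0$ as $t\to\infty$, so $u=v=0$ almost everywhere on $\R\times\mathcal K$. Hence $\mathcal K$ is empty.

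Assume now that \eqref{eq:tangent} fails at time $t_1$. Then $u\neq0$ near $(t_1,x_1)$. Also $x_1\neq c(t_1)$, since $v/u$ is continuous at this point and equals $e^{-2im\ffi}$ in $B$. Locally, write
$$
u=e^{\lambda/2+i(S+\theta)},\qquad v=e^{\lambda/2+i(S-\theta)},\qquad\theta=m\ffi+\vartheta,
$$
with smooth real $\lambda,S,\vartheta$ and with $\vartheta=0$ for $x\in B$. Then $J=2|u|^2\nabla S$. Put $D=\partial_t+2\nabla S\cdot\nabla$ and $\mathcal A=\Delta+\nabla\lambda\cdot\nabla$. The two Schr\"odinger equations give
$$
\mathcal A\theta=0,\qquad D\theta=0,\qquad D\lambda+2\Delta S=0.
$$
The operators $D$ and $\mathcal A$ are unchanged when we pass to the frame moving with $c$, and we compute in that frame. The first two equations become $m\lambda_\ffi=-r^2\mathcal A\vartheta$ and $2mS_\ffi=-r^2D\vartheta$. The derivative in $\ffi$ of the third one is $D\lambda_\ffi+2\mathcal AS_\ffi=0$. Therefore
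$$
D(r^2\mathcal A\vartheta)+\mathcal A(r^2D\vartheta)=0.
$$
The commutators $[D,\Delta]$ and $[D,\nabla]$ contain only spatial derivatives, of order at most two and one. Writing $\mathcal Nf=|\nabla^2f|+|\nabla f|+|\nabla Df|+|Df|$, we deduce that
\begin{equation}\label{eq:ineq}
|D\Delta\vartheta|+|\Delta D\vartheta|\leq C\,\mathcal N\vartheta.
\end{equation}

Back in the original frame, let $x_2$ be the midpoint of $x_1$ and the centre of $B$, and let
$$
\Phi(t,x)=|x-x_2|^{-2}-(t-t_1)^2,\qquad\|f\|_\tau=\|e^{\tau\Phi}f\|_{L^2(\R^3)}.
$$
On the support of $\vartheta$, $\Phi$ has a strict maximum at $(t_1,x_1)$. Near this point, $\nabla\Phi\neq0$ and $\Delta\Phi>0$, which in the plane is H\"ormander's condition for the Laplacian. For $f$ smooth and supported near $(t_1,x_1)$ and $\tau$ large, the Carleman estimate \cite[Theorem 8.3.1]{Ho}, integrated in time, gives
$$
\tau^{3/2}\|f\|_\tau+\tau^{1/2}\|\nabla f\|_\tau+\tau^{-1/2}\|\nabla^2f\|_\tau\leq C\|\Delta f\|_\tau.
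$$
Our assumption on $J$ means that $D\Phi\neq0$ near $(t_1,x_1)$. An integration by parts then gives $\tau\|f\|_\tau\leq C\|Df\|_\tau$. Applying the first estimate to $f$ and $Df$, and the second one to $\Delta f$, we obtain
$$
\tau^{1/2}\|\mathcal Nf\|_\tau\leq C\bigl(\|D\Delta f\|_\tau+\|\Delta Df\|_\tau\bigr).
$$

Take $f=\chi\vartheta$, where $\chi$ is a cut-off equal to $1$ near $(t_1,x_1)$. For large $\tau$, the terms coming from \eqref{eq:ineq} are absorbed. Those containing a derivative of $\chi$ are supported where $\Phi\leq\Phi(t_1,x_1)-\eps$, for some $\eps>0$. Letting $\tau\to\infty$, we find that $\mathcal N\vartheta=0$, hence $\vartheta=0$, near $(t_1,x_1)$. This contradicts $x_1\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compact}]
The conditions are clearly sufficient. Conversely, assume that $|u|=|v|$ and $v_0\notin\T u_0$. Then $u$ and $v$ are independent and, by (U), so are their restrictions to $\R\times\Omega_R$. Letting $t\to+\infty$ and using \eqref{eq:pc}, we get $|\widehat{u_+}(0,\cdot)|=|\widehat{v_+}(0,\cdot)|$. Hence $v_0\in\dd$.

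By Proposition \ref{prop:ext} and Lemmas \ref{lem:nonscat} and \ref{lem:inside}, after a real linear change of $(p,q)$, we have $v=e^{-2im\ffi}u$ everywhere. In the frame moving with $c$, \eqref{eq:first} with $e^{-2im\ffi}$ in place of $h$ reads
\begin{equation}\label{eq:mode}
\partial_\ffi\tilde u=im\tilde u.
\end{equation}
Applying $\partial_\ffi-im$ to the Schr\"odinger equation gives $\tilde u\,\partial_\ffi\bigl[W(y+c(t))\bigr]=0$. By (U), $W$ is radial about every point $c(t)$. A non-zero function with compact support has only one such centre, so $c$ is constant. Then $u_0=f(r)e^{im\ffi}$ and $v_0=f(r)e^{-im\ffi}$. Undoing the change of $(p,q)$, we obtain a vortex pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obstacle}]
The scattering facts recalled above hold for the Dirichlet Laplacian \cite{Wi}. Property (U), and analyticity in $x\in\Omega$ for $t\in\C_-$, are proved as before. Take $R$ so large that $K\subset\{|x|<R\}$ and $|u|=|v|$ on $\R\times\Omega_R$. As in the previous proof, $v_0\in\dd$, and we may assume that $u$ and $v$ are independent. After multiplication by a smooth function that vanishes near $K$ and equals $1$ on $\Omega_R$, they become scattering waves.

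Suppose that $u^\sharp=0$. By Rellich's theorem and analyticity, $U_k=U_k^-$ in $\Omega$ for almost every $k$. Then $U_k^-$ vanishes on $\partial K$. So it is zero, unless $k^2$ is one of the countably many Dirichlet eigenvalues of the interior of $K$. This gives $u=0$, which is excluded.

Proposition \ref{prop:ext} therefore applies. By analyticity, \eqref{eq:V} and hence \eqref{eq:mode} hold on $\R\times\Omega$. On $\partial K$ we have $u=0$, so $(x-c(t))^\perp\cdot\nabla u=0$ there. The normal derivative of $u$ is non-zero on a dense subset of $\R\times\partial K$, since otherwise we could extend $u$ locally by zero and contradict (U). So $(x-c(t))^\perp$ is tangent to $\partial K$ for all $t$, and every component of $\partial K$ is a circle centred at $c(t)$. As $\Omega$ is connected, $K$ is a disc and $c$ is its centre. We conclude as before.
\end{proof}

We end with what the method leaves open. Lemma \ref{lem:log} has no analogue in odd dimension, and we do not know whether an axis of symmetry is the only obstruction for compactly supported potentials on $\R^3$. In the plane, we have not treated rough data $u_0$, nor, for confining potentials, data with full support such as finite sums of eigenfunctions.

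\end{document}
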